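\documentclass[onecolumn,a4paper,12pt]{article}
\usepackage[body={17.4true cm,23true cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\real}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{The domain of synchronized output regulation:\\
a sharp power law for Hamiltonian exosystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synchronized output regulation (SOR), every agent runs a copy of a nonlinear
exosystem and couples it diffusively to the copies of its neighbors. This paper
studies how the neighborhood on which the copies synchronize depends on the
switching graph. Let the exosystem be Hamiltonian near a nondegenerate minimum,
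and let it be linearizable up to a finite order $d$ but no further. Over networks
of any size with mixing time $\theta$, the worst-case radius of synchronization is
shown to be of exact order $\theta^{-1/d}$ as $\theta\to\infty$. No nonresonance or
twist condition is needed. For smooth nondegenerate planar centers, and for analytic
Hamiltonian exosystems as above with Bruno frequencies, one neighborhood serves all
networks if and only if the exosystem is linear in suitable coordinates. When it is
not, no other static Lipschitz coupling gives such a neighborhood. The results are
carried over to state and output feedback regulators, and the exact asymptotic
radius is found for a leader--follower pair of pendulums.
\end{abstract}

\begin{center}
{\bf Keywords}\\
Synchronized output regulation (SOR), switching graph, domain of attraction,
Birkhoff normal form, isochronous center.
\end{center}

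\section{Introduction}

A standard way to make different agents produce a common signal is to give each
of them a copy of an exosystem, synchronize the copies through the network, and let
each agent track its own copy \cite{Wieland,SuHuang}. For a neutrally stable linear
exosystem, this design needs almost no knowledge of the network. The copies
synchronize from every initial state on every uniformly jointly connected graph,
however weak or infrequent the communication is \cite{Scardovi}. For unstable
linear dynamics, the known conditions compare the growth rate with a contraction
rate of the graph; see \cite{ChenLiuHuang} for a recent result.

Xiang, Li and Wei \cite{XLW} extended the design to the neutrally stable nonlinear
exosystems of Isidori and Byrnes \cite{IsidoriByrnes}. They argue that such an
exosystem has no positive Lyapunov exponent, so that any positive consensus rate is
enough. Their conclusion is local, and its neighborhood is not estimated. Later
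work on nonlinear dynamics over switching graphs uses large gains or long connected
intervals \cite{Casadei,Qin}, or treats particular classes of leaders
\cite{LiuHuang}. The closest result to ours is that of Yang, Meng, Shi, Hong and
Johansson \cite{Yang}. Given a strongly convex Lyapunov function and some growth
conditions, they obtain state synchronization at any gain on a fixed strongly
connected graph. Their result for Lipschitz dynamics on switching graphs requires a
Lipschitz constant that is small compared with a network-dependent rate.

This paper asks how large the neighborhood in \cite{XLW} is, and whether it can be
chosen before the network is known. Lyapunov exponents do not decide this. For an
exosystem that is Hamiltonian near a nondegenerate minimum, we show that the
deciding quantity is the highest order $d$ to which it can be linearized. If $d$ is
finite, the worst-case radius over networks with mixing time $\theta$ lies between
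two constant multiples of $\theta^{-1/d}$ for large $\theta$
(Theorem~\ref{th1}). The constants do not depend on the number of agents or on the
weights. For smooth nondegenerate planar centers, and for analytic Hamiltonian
exosystems with Bruno frequencies, a network-independent neighborhood exists
exactly when the exosystem is linearizable (Theorem~\ref{th2}). To our knowledge,
neither the power law nor this characterization has appeared before.

The lower bound comes from a comparison with linear consensus whose error is
uniform over all graphs. The upper bound rests on a classical effect: a weakly
damped oscillator forced off resonance has a small stable response
\cite[\S29]{Landau}. The main work is to show that every nontrivial Birkhoff normal
form, resonant or not, provides a leader trajectory that is off resonance with its
own follower.

Section~\ref{sec2} states the problem. Section~\ref{sec3} proves the two bounds and
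the characterization, and applies them to SOR. Section~\ref{sec4} treats general
dynamic controllers in the leader-following case. Section~\ref{sec5} works out the
pendulum, and Section~\ref{sec6} concludes.

\section{Problem Statement}\label{sec2}

\subsection{Model}

The agents and the exosystem are
\begin{gather}
\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\qquad i=1,\dots,N,\label{plant}\\
\dot w_0=s(w_0).\label{exo}
\end{gather}
The goal is $y_i+q(w_0)\to0$ for all $i$. All maps are smooth near the origin, and
$f_i,h_i,s,q$ vanish there. We write $S=Ds(0)$ and denote the flow of $s$ by
$\Phi_t$. As in \cite{XLW}, the agents run the coupled exosystems
\begin{equation}\label{net}
\dot w_i=s(w_i)+\sum_{j=1}^N a_{ij}(t)(w_j-w_i).
\end{equation}
A \emph{network} $\mathcal G$ consists of a number $N$ and piecewise continuous
weights $a_{ij}(t)\ge0$. Let $\Psi(t,t_0)$ be the transition matrix of the linear
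consensus system $\dot v_i=\sum_j a_{ij}(t)(v_j-v_i)$. It is a stochastic matrix.
Put $\diam v=\max_{i,j}|v_i-v_j|$.

\begin{definition}[\textbf{Mixing time}]
A number $\theta>0$ is a mixing time of $\mathcal G$ if
$\diam(\Psi(t+\theta,t)v)\le\frac14\diam v$ for all $t\ge0$ and $v\in\real^N$.
\end{definition}

The same inequality then holds for vector-valued $v_i$, by projection onto unit
vectors. The graphs in \cite{XLW} switch among finitely many digraphs with a dwell
time, and their unions over consecutive windows of a fixed length have spanning
trees. Such graphs achieve uniform linear consensus \cite{Lin}, so they have a
mixing time.

\begin{definition}[\textbf{Synchronization radius}]
The radius $\rho(\mathcal G)$ is the supremum of all $r\geq0$ with the following
property. If $|w_i(0)|\le r$ for all $i$, then the solution of \eqref{net} exists for
$t\ge0$, and $w_i-w_0\to0$ for all $i$ and some solution $w_0$ of \eqref{exo}. The
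worst-case radius $\varrho(\theta)$ is the infimum of $\rho(\mathcal G)$ over all
networks, of all sizes, that have $\theta$ as a mixing time.
\end{definition}

The negative results need only two nodes. We call
\begin{equation}\label{pair}
\dot w_0=s(w_0),\qquad \dot w_1=s(w_1)+a(t)\,\Gamma(w_1,w_0)
\end{equation}
the \emph{pair}. The \emph{coupling law} $\Gamma$ is any locally Lipschitz map with
$\Gamma(0,0)=0$. With the diffusive law $\Gamma=w_0-w_1$ and $a\equiv\kappa>0$, the
pair is an instance of \eqref{net} with mixing time $(\ln4)/\kappa$.

A \emph{chart} is a smooth local diffeomorphism $\xi=\phi(w)$ with $\phi(0)=0$ and
$D\phi(0)=I$. In a chart, the exosystem reads $\dot\xi=S\xi+R(\xi)$.

\begin{definition}[\textbf{Linearization order}]
The order $d\in\{1,2,\dots,\infty\}$ of $s$ is the supremum of the integers $k$ for
which some chart has $R(\xi)=O(|\xi|^{k+1})$. The exosystem is linearizable if some
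chart has $R\equiv0$.
\end{definition}

Charts are used only in the analysis. The agents always implement \eqref{net} in the
given coordinates.

\subsection{Controllers}

Let $(A_i,B_i,C_i)$ be the linearization of \eqref{plant} at the origin. Suppose that
the regulator equations
\begin{equation}\label{reg}
D\pi_i(w)s(w)=f_i(\pi_i(w))+g_i(\pi_i(w))c_i(w),\qquad h_i(\pi_i(w))+q(w)=0
\end{equation}
have local $C^2$ solutions with $\pi_i(0)=0$ and $c_i(0)=0$. The two controllers of
\cite{XLW} combine \eqref{net} with the state feedback
\begin{equation}\label{sf}
u_i=c_i(w_i)+K_i(x_i-\pi_i(w_i)),
\end{equation}
or with the output feedback
\begin{equation}\label{of}
u_i=c_i(w_i)+K_i(z_i-\pi_i(w_i)),\qquad
\dot z_i=f_i(z_i)+g_i(z_i)u_i+L_i(h_i(z_i)-y_i).
\end{equation}
The following assumptions will be used, each only where it is named.
\begin{enumerate}
\item[A1)] The origin is a stable equilibrium of \eqref{exo}, and all nearby points
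are Poisson stable.
\item[A2)] $A_i+B_iK_i$ is Hurwitz for all $i$.
\item[A3)] $A_i+L_iC_i$ is Hurwitz for all $i$.
\item[H1)] $s$ has a smooth first integral $V$ with a nondegenerate minimum $V(0)=0$.
\item[H2)] $s=J\nabla H$ on $\real^{2n}$, where $J$ is the standard symplectic matrix
and $H$ is smooth with a nondegenerate minimum $H(0)=0$. The eigenvalues of $S$ are
written $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_n$ with $\omega_j>0$.
\item[H3)] H2) holds, $H$ is analytic, and Bruno's condition
$\sum_{k\ge1}2^{-k}\ln(1/\Omega_k)<\infty$ holds, where $\Omega_k$ is the least
nonzero value of $|\langle l,\omega\rangle|$ over $l\in\mathbb Z^n$ with
$|l|_1\le2^k$.
\end{enumerate}

Assumption H2) describes a conservative mechanical system near a nondegenerate
stable rest point. It implies H1). It also makes almost every nearby point Poisson
stable, and it implies A1) when $n=1$. Bruno's condition allows resonances. It holds
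for almost every $\omega$ and for every $\omega$ with algebraic entries.

A linear change of coordinates preserves the form of \eqref{net} and changes radii
by bounded factors. Under H1), $e^{St}$ preserves the form $D^2V(0)$, so we take $S$
skew-symmetric. Under H2), we use linear symplectic coordinates in which the
quadratic part of $H$ is $H_2=\frac12\sum_j\omega_j|w^{(j)}|^2$ with
$w^{(j)}\in\real^2$. Then $S$ is again skew-symmetric.

\section{Main results}\label{sec3}

\subsection{Exponential synchronization of coupled exosystems}

\begin{lemma}\label{le1}
Assume H1). Fix a chart $\phi$ with remainder $R$, and put
$\Lambda(r)=\max_{|\xi|\le r}\|DR(\xi)\|$. There are $r_0>0$ and $K\ge1$, independent
of the network, with the following property. Let $\theta$ be a mixing time, let
$r\le r_0$ satisfy $\theta\Lambda(Kr)\le1/64$, and let $|w_i(0)|\le r$ for all $i$.
Then there is a solution $w_0$ of \eqref{exo} such that, for all $i$ and $t\ge0$,
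\begin{equation}\label{conv}
|w_i(t)|,\ |w_0(t)|\le Kr,\qquad |w_i(t)-w_0(t)|\le K\,2^{-t/\theta}\diam w(0).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Psi$ is stochastic, variation of constants gives the comparison principle
\begin{equation}\label{comp}
\dot U_i\le\sum_j a_{ij}(U_j-U_i)+g(t)\ \ \forall i
\quad\Longrightarrow\quad
U_i(t)\le\sum_j\Psi_{ij}(t,t_0)U_j(t_0)+\int_{t_0}^tg .
\end{equation}
Choose a closed ball $B$ about the origin on which $V$ is convex and comparable to
$|w|^2$, $\|D\phi-I\|\le\frac12$, and $\|D^2\phi\|\le M$ for some $M\ge1$. For small
$r$, the set $\mathcal K=\{w\in B:V(w)\le\max_{|w'|\le r}V(w')\}$ is compact and
convex, lies in the interior of $B$, and is invariant under $\Phi_t$ for all real
$t$. Both $\mathcal K$ and $\phi(\mathcal K)$ lie in a ball of radius $K_1r$, with
$K_1$ independent of $r$. We require $K\ge K_1$ and $128MK_1r_0\le1$, and put
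$\lambda=\Lambda(K_1r)$. Thus $\lambda\theta\le1/64$.

By convexity, $U_i=V(w_i)$ satisfies the inequality in \eqref{comp} with $g=0$. Hence
all $w_i$ remain in $\mathcal K$. Put $\eta_i=e^{-St}\phi(w_i)$. Call
$\bar\eta(t)=e^{-St}\phi(\Phi_t(w))$, with $w\in\mathcal K$, a \emph{free solution}.
It satisfies $\dot{\bar\eta}=\tilde R(t,\bar\eta)$, where
$\tilde R(t,\eta)=e^{-St}R(e^{St}\eta)$ is $\lambda$-Lipschitz on the ball of radius
$K_1r$.

Fix an integer $l\ge0$. Let $t_0=l\theta$ and $D_l=\diam\eta(t_0)$, and let
$\bar\eta_l$ be the free solution with $\bar\eta_l(t_0)=\eta_1(t_0)$. For $|v|\le1$
define
\[
E(t,w)=e^{-St}\phi(w)-\bar\eta_l(t),\qquad
F_v(t,w)=\langle v,E\rangle+4M|E|^2 .
\]
On $\mathcal K$ we have $8M|E|\le16MK_1r\le1$. The second derivative of $F_v$ with
respect to $w$ in a direction $y$ is therefore
\[
\langle v+8ME,\,e^{-St}D^2\phi[y,y]\rangle+8M|D\phi\,y|^2\ \ge\ -2M|y|^2+2M|y|^2=0 .
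\]
So $F_v(t,\cdot)$ is convex on $\mathcal K$. With $e_i=\eta_i-\bar\eta_l$ and
$U_i=F_v(t,w_i)$, it follows that
\begin{equation}\label{Ui}
\dot U_i\le\sum_j a_{ij}(U_j-U_i)+(|v|+8M|e_i|)\,\lambda|e_i| .
\end{equation}
For $v=0$ the last term equals $2\lambda U_i$. Applying \eqref{comp} to
$e^{-2\lambda t}U_i$ gives $|e_i(t)|\le e^{\lambda\theta}D_l\le2D_l$ on
$[t_0,t_0+\theta]$. For $|v|=1$, the last term of \eqref{Ui} is then at most
$4\lambda D_l$. We apply \eqref{comp} again, use $\langle v,e_i\rangle\le U_i$, and
maximize over $v$. This gives
\begin{equation}\label{key}
\Big|e_i(t_0+\theta)-\sum_j\Psi_{ij}(t_0+\theta,t_0)\,e_j(t_0)\Big|
\le(4MD_l+4\lambda\theta)D_l\le\tfrac18D_l ,
\end{equation}
because $MD_l\le2MK_1r\le1/64$. By the definition of $\theta$,
$D_{l+1}\le\frac14D_l+\frac28D_l=\frac12D_l$.

It remains to find $w_0$. At time $(l+1)\theta$ we have
$|\bar\eta_{l+1}-\bar\eta_l|=|e_1|\le2D_l$. By Gronwall's inequality in backward time,
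\[
|\bar\eta_{l+1}(t)-\bar\eta_l(t)|\le2D_l\,e^{\lambda((l+1)\theta-t)},
\qquad 0\le t\le(l+1)\theta .
\]
Since $e^{\lambda\theta}<3/2$, these bounds are summable in $l$. So $\bar\eta_l$
converges to a free solution $\bar\eta_\infty$, and
$|\bar\eta_\infty-\bar\eta_l|\le12D_l$ on $[l\theta,(l+1)\theta]$. On that interval,
$|\eta_i-\bar\eta_\infty|\le14\cdot2^{-l}D_0$. As $\phi$ is bi-Lipschitz on $B$,
\eqref{conv} holds for $w_0=\phi^{-1}(e^{St}\bar\eta_\infty)$ and a suitable $K$.
\end{proof}

\begin{remark}
Bounding $\max_iV(w_i)$ by convexity is a known device \cite{Yang}. The additional
step is \eqref{key}. Linear functions of the chart coordinates become convex after a
quadratic correction, so the curvature of the chart costs only $4MD_l^2$ per window,
whatever the weights and the length of the window. In contrast, the general basin
estimate for Riemannian consensus in \cite{Tron} depends on the diameter of the graph.
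\end{remark}

\subsection{Loss of synchronization}

Assume H2). We use the Birkhoff normal form, with resonances allowed
\cite[Ch.~8]{AKN}. For each $m\ge3$ there is a symplectic chart $\phi$ with
\[
H\circ\phi^{-1}=H_2+Z_3+\dots+Z_m+O(|\xi|^{m+1}),
\]
where $Z_j$ is homogeneous of degree $j$ and $Z_j\circ e^{St}=Z_j$. The charts are
built successively and converge as formal power series. If all $Z_j$ vanish, $s$ is
formally linearizable and $d=\infty$. Otherwise let $Z=Z_m$ be the first nonzero term,
and put $p=m-2$. In the corresponding chart,
\begin{equation}\label{nf}
\dot\xi=S\xi+R(\xi),\qquad R(\xi)=J\nabla Z(\xi)+O(|\xi|^{p+2})=O(|\xi|^{p+1}).
\end{equation}
In particular $d\ge p$. The next lemma finds small periodic orbits whose periods are
uniformly nonresonant with $S$.

\begin{lemma}\label{le2}
Assume H2) and $Z\ne0$. There are constants $\beta_1,\beta_2,\mu>0$ and an open set
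$\mathcal T\subset(1,\infty)$, meeting every interval of some fixed length in
$(0,\infty)$, such that for each $T\in\mathcal T$:
\begin{enumerate}
\item[(i)] system \eqref{nf} has a $T$-periodic solution with
$\beta_1T^{-1/p}\le|\xi(t)|\le\beta_2T^{-1/p}$ for all $t$;
\item[(ii)] $|\langle J\nu,e^{ST}\nu\rangle|\ge\mu|\nu|^2$ for all $\nu$, and hence
$\|(I-e^{ST})^{-1}\|\le1/\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\varsigma=\pm1$ so that $\varsigma Z$ takes a positive value, and put
$F=H_2-\varsigma Z$.

\emph{Step 1: a persistent critical point.}
Let $\Sigma=\{H_2=\frac12\}$, let $Z_*=\max_\Sigma\varsigma Z>0$, and let
$\Sigma_+=\{u\in\Sigma:\varsigma Z(u)\ge Z_*/2\}$. For $u\in\Sigma_+$, the function
$\lambda\mapsto F(\lambda u)=\frac12\lambda^2-\lambda^m\varsigma Z(u)$ has a
nondegenerate maximum at $\lambda(u)=(m\varsigma Z(u))^{-1/p}$. Its value there is
$(\frac12-\frac1m)\lambda(u)^2$. This value is least where $\varsigma Z=Z_*$, and is
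strictly larger where $\varsigma Z=Z_*/2$. Choose $b>1$ so that all the points
$\lambda(u)u$ lie in the annulus $\mathcal A=\{1/b<|\zeta|<b\}$.

Let $G$ be sufficiently $C^2$-close to $F$ on the ball $|\zeta|\le b$. By the implicit
function theorem and compactness, there is a $C^1$ function $\tilde\lambda$ on
$\Sigma_+$, uniformly close to $\lambda$, such that the radial derivative of $G$
vanishes at $\tilde\lambda(u)u$. The function $G(\tilde\lambda(u)u)$ attains its
minimum over $\Sigma_+$ at a point where $\varsigma Z>Z_*/2$. Such a point is interior
to $\Sigma_+$ relative to $\Sigma$, so the tangential derivatives vanish there too.
Thus $G$ has a critical point in $\mathcal A$.

\emph{Step 2: a persistent fixed point.}
We claim that there is $\delta>0$ with the following property. If
$0<|\sigma|\le\delta$ and a smooth symplectic map $P$ on $|\zeta|\le2b$ satisfies
\begin{equation}\label{close}
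\|\sigma^{-1}(P-\id)-J\nabla F\|_{C^1}\le\delta ,
\end{equation}
then $P$ has a fixed point in $\mathcal A$.

The midpoint map $\mathcal M=\frac12(\id+P)$ is $O(\delta)$-close to the identity in
$C^1$, so it has an inverse on the ball of radius $b$. The field
$Y=\sigma^{-1}J^{-1}(P-\id)\circ\mathcal M^{-1}$ is $O(\delta)$-close to $\nabla F$ in
$C^1$. Its derivative is $2\sigma^{-1}J^{-1}(Q-I)(Q+I)^{-1}$, with $Q=DP$. This matrix
is symmetric, because $Q^{\top}JQ=J$ gives $(Q+I)^{\top}J(Q-I)=JQ+(JQ)^{\top}$. Hence
$Y=\nabla G$ for a function $G$ that is $O(\delta)$-close to $F$ in $C^2$. Step 1 gives
a zero of $Y$ in $\mathcal A$, and this zero is a fixed point of $P$.

\emph{Step 3: the choice of $T$.}
Let $\psi_\tau$ be the flow of $J\nabla Z$. It is complete, since it preserves $H_2$.
The derivative of $P_\tau=e^{-\varsigma\tau S}\circ\psi_\tau$ with respect to $\tau$ at
$\tau=0$ is $-\varsigma J\nabla F$. We can therefore fix $\tau\in(0,\delta]$, with
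$\tau\max_j\omega_j<\pi$, so that $P_\tau$ satisfies \eqref{close} with
$\sigma=-\varsigma\tau$ and with $\delta/2$ on the right.

For large $T$, put $\epsilon=(\tau/T)^{1/p}$ and substitute
$\xi(t)=\epsilon e^{St}\zeta(\epsilon^pt)$ in \eqref{nf}. Since $e^{St}$ is orthogonal,
commutes with $J$ and preserves $Z$, we get
\[
\zeta'=J\nabla Z(\zeta)+O(\epsilon).
\]
The error is $O(\epsilon)$ together with its $\zeta$-derivative on bounded sets,
uniformly in time. The interval $0\le t\le T$ becomes $[0,\tau]$. Let $P$ be the
time-$T$ map of \eqref{nf} in the variable $\xi/\epsilon$. Then $P$ is symplectic, and
$P=e^{ST}\circ\psi_\tau+O(\epsilon)$ in $C^1$ on $|\zeta|\le2b$. Define
\[
\mathcal T=\{T>T_0:\ \|e^{ST}-e^{-\varsigma\tau S}\|<\delta'\}.
\]
This set is open. It meets every interval of some fixed length in $(0,\infty)$, because
$t\mapsto e^{St}$ is almost periodic. If $\delta'$ is small and $T_0$ is large, then
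$P$ satisfies \eqref{close} for every $T\in\mathcal T$. Step 2 gives a $T$-periodic
solution with $\epsilon/b<|\xi(0)|<\epsilon b$. The energy is conserved and comparable
to $|\xi|^2$, which proves (i).

Finally,
$\langle J\nu,e^{-\varsigma\tau S}\nu\rangle=-\varsigma\sum_j\sin(\tau\omega_j)|\nu^{(j)}|^2$
is a definite form. This gives the first part of (ii) for small $\delta'$. The second
part follows from $\langle J\nu,\nu\rangle=0$.
\end{proof}

\begin{remark}
Step 1 is Nehari's constrained minimization, and Step 2 uses Poincar\'e's generating
function. The lemma is related to the Birkhoff--Lewis theorem
\cite{BirkhoffLewis}, which assumes nonresonance and twist, and to the
Weinstein--Moser theorem \cite{Weinstein,Moser}, which does not separate the periods
from those of $S$. Here only $Z\ne0$ is assumed. We do not claim that $T$ is the least
period.
\end{remark}

The response of the follower is obtained from the following standard fact.

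\begin{lemma}\label{le3}
Let $I-e^{AT}$ be invertible. Let $g(t,\zeta)$ be $T$-periodic and piecewise continuous
in $t$, and continuous in $\zeta$. There is a constant $K_T$, depending only on $A$ and
$T$, such that
\[
K_T\int_0^T\max_{|\zeta|\le b}|g(t,\zeta)|\,dt\le b
\]
implies that $\dot\zeta=A\zeta+g(t,\zeta)$ has a $T$-periodic solution with
$|\zeta|\le b$. If $A$ is skew-symmetric, one can take $K_T=1+\|(I-e^{AT})^{-1}\|$.
\end{lemma}

\begin{proof}
On $[0,T]$, the periodic solution of $\dot\zeta=A\zeta+f(t)$ is
\[
e^{At}(I-e^{AT})^{-1}\int_0^Te^{A(T-t')}f(t')\,dt'+\int_0^te^{A(t-t')}f(t')\,dt' ,
\]
and its norm is at most $K_T\int_0^T|f|$. Taking $f(t)=g(t,\zeta(t))$ defines a
continuous compact self-map of the ball of radius $b$ in $C[0,T]$. Schauder's theorem
gives a fixed point.
\end{proof}

\begin{lemma}\label{le4}
Assume H2) and $Z\ne0$, and fix a coupling law $\Gamma$. There are $\gamma,C>0$ with
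the following property. For every sufficiently large $T\in\mathcal T$ and every
$T$-periodic weight $a(t)\geq0$ with $0<\int_0^Ta\le\gamma$, the pair \eqref{pair} has a
$T$-periodic solution such that
\begin{equation}\label{bad}
0<|w_0(t)|\le CT^{-1/p},\qquad \max_t|w_1(t)|\le\tfrac12\min_t|w_0(t)| .
\end{equation}
For the diffusive law, $w_1$ is an exponentially stable solution of the follower's
equation.
\end{lemma}

\begin{proof}
Use the chart of \eqref{nf}, restricted to a ball where $\|D\phi-I\|\le\frac12$. Let
$\xi_0$ be the orbit from Lemma~\ref{le2}. The follower satisfies
$\dot\xi_1=S\xi_1+g(t,\xi_1)$ with
\[
|g|\le C'|\xi_1|^{p+1}+C'a(t)(|\xi_0|+|\xi_1|).
\]
Put $b=\beta T^{-1/p}$ with $0<\beta\le\beta_1/6$. By Lemma~\ref{le2}(ii), the condition
of Lemma~\ref{le3} holds if
\[
(1+1/\mu)\,C'\big(\beta^{p+1}+\gamma(\beta_2+\beta)\big)\le\beta .
\]
This is achieved, independently of $T$, by choosing first $\beta$ and then $\gamma$
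small. The resulting solution has $|w_1|\le2\beta T^{-1/p}$, while
$|w_0|\ge\frac23\beta_1T^{-1/p}$. This proves \eqref{bad}.

Now let $\Gamma=w_0-w_1$. The variational equation of the follower is
$\dot v=(Ds(w_1(t))-a(t)I)v$. Its monodromy matrix is $\exp(-\int_0^Ta)\,Q$, where $Q$
is the monodromy matrix of $\dot v=Ds(w_1(t))v$ and is symplectic. In the latter
equation put $\nu=D\phi(w_1)v$. Differentiating $D\phi\,s=S\phi+R\circ\phi$ shows that
\[
\dot\nu=(S+DR(\xi_1))\nu+a(t)\,D^2\phi(w_1)\big[w_0-w_1,\ D\phi(w_1)^{-1}\nu\big].
\]
The terms other than $S$ have integral $O(\beta^p+\gamma)$ over one period. Since $S$ is
skew-symmetric, the symplectic matrix
$\tilde Q=D\phi(w_1(0))\,Q\,D\phi(w_1(0))^{-1}$ satisfies
$\|\tilde Q-e^{ST}\|\le\mu/2$ if $\beta$ and $\gamma$ were chosen small enough.

We finish with Krein's argument. The quadratic form $\langle J\nu,\tilde Q\nu\rangle$ is
definite by Lemma~\ref{le2}(ii), and it is invariant under $\tilde Q$ because
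$\tilde Q$ is symplectic. Hence the eigenvalues of $Q$ lie on the unit circle. All
Floquet multipliers of $w_1$ therefore have modulus $\exp(-\int_0^Ta)<1$.
\end{proof}

\subsection{Size of the synchronization domain}

\begin{theorem}\label{th1}
Assume H2).
\begin{enumerate}
\item[(a)] If $d<\infty$, there are $c,C>0$ such that, for all sufficiently large $\theta$,
\[
c\,\theta^{-1/d}\le\varrho(\theta)\le C\,\theta^{-1/d}.
\]
Moreover, for every coupling law $\Gamma$ and all small $\kappa>0$, the pair with
$a\equiv\kappa$ has a periodic solution of size $O(\kappa^{1/d})$ on which $w_1-w_0$
never vanishes.
\item[(b)] If $d=\infty$, then $\theta^{\varepsilon}\varrho(\theta)\to\infty$ as
$\theta\to\infty$, for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every integer $1\le k\le d$, some chart has $\Lambda(r)=O(r^k)$. Lemma~\ref{le1}
then gives
\begin{equation}\label{low}
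\varrho(\theta)\ge c_k\,\theta^{-1/k}\qquad(\theta\ge1),
\end{equation}
with $c_k>0$. This proves (b) and the lower bound in (a).

If $d<\infty$, the normal form has a first nonzero term $Z$, and $p\le d$. For small
$\kappa$ there is $T\in\mathcal T$ with $\gamma/(2\kappa)\le T\le\gamma/\kappa$.
Lemma~\ref{le4} with $a\equiv\kappa$ gives a solution of size $O(\kappa^{1/p})$ that
satisfies \eqref{bad}. For the diffusive law and $\kappa=(\ln4)/\theta$, this gives
$\varrho(\theta)\le C\theta^{-1/p}$. Comparison with \eqref{low} for $k=d$ shows that
$d\le p$. Thus $p=d$.
\end{proof}

\begin{remark}
Small weights are not the cause of the failure. In Lemma~\ref{le4}, the edge may have
weight one and be active for the fixed time $\gamma$ in each period $T$. This graph has
dwell time $\gamma$ and satisfies the connectivity assumption of \cite{XLW} with window
length $T$. Its radius is $O(T^{-1/d})$ for $T\in\mathcal T$. For the diffusive law and
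the leader of Lemma~\ref{le4}, an open set of follower states fails to synchronize.
\end{remark}

For the next result we use Bruno's theorem \cite{Bruno}: an analytic vector field that
is formally linearizable, and whose linear part is diagonalizable with eigenvalues
satisfying Bruno's condition, is analytically linearizable. The linearizing map can be
taken real, by taking its real part at real points.

\begin{theorem}\label{th2}
Suppose that one of the following holds:
\begin{enumerate}
\item[(P)] $s$ is a smooth planar field satisfying A1) and $\det S\ne0$;
\item[(H)] $s$ satisfies H3), in any dimension.
\end{enumerate}
Then the following are equivalent.
\begin{enumerate}
\item[(i)] $\inf_\theta\varrho(\theta)>0$. That is, \eqref{net} synchronizes from one
neighborhood of the origin on all networks that have a mixing time.
\item[(ii)] There are a coupling law $\Gamma$ and a neighborhood $U$ of the origin such
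that, for all sufficiently small constant weights $\kappa>0$, all solutions of
\eqref{pair} starting in $U\times U$ satisfy $w_1-w_0\to0$.
\item[(iii)] $s$ is linearizable.
\end{enumerate}
In case (P), these conditions hold exactly when the origin is an isochronous center.
\end{theorem}

\begin{proof}
We begin with a description of case (P). Stability excludes an unstable manifold, and
Poisson stability excludes a stable one. So $S$ has eigenvalues $\pm\mathrm i\omega$ with
$\omega>0$, and small solutions turn around the origin. The return map on a ray is
increasing and all its points are recurrent, so it is the identity. Thus the origin is a
center. Its period function is continuous and tends to $2\pi/\omega$ at the origin.

(iii)$\Rightarrow$(i). Assumption H1) holds. In case (P), take for $V$ a positive
definite invariant quadratic form of $S$ composed with the linearizing chart. Now apply
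Lemma~\ref{le1} with $\Lambda\equiv0$.

(i)$\Rightarrow$(ii). Take the diffusive law.

(ii)$\Rightarrow$(iii). In case (H), Lemma~\ref{le4} forces all $Z_j$ to vanish, and
Bruno's theorem applies.

In case (P), suppose that the period function is not constant near the origin. Then $U$
contains a small orbit $w_0$ whose period $T$ is close to, but different from,
$2\pi/\omega$. The matrix $I-e^{ST}$ is invertible. Apply Lemma~\ref{le3} with $A=S$ and
$g=s(\zeta)-S\zeta+\kappa\Gamma(\zeta,w_0(t))$. Since $s(\zeta)-S\zeta=o(|\zeta|)$, its
condition holds for any sufficiently small $b$ and then for all small $\kappa$. Choose
$b<\min_t|w_0(t)|$ so that the ball of radius $b$ lies in $U$. The resulting solution
contradicts (ii).

The center is therefore isochronous, and $\Phi_T=\id$ near the origin for
$T=2\pi/\omega$. Bochner's average $\phi=\frac1T\int_0^Te^{-St}\Phi_t\,dt$ is a chart with
$\phi\circ\Phi_t=e^{St}\phi$. Conversely, a linearizable planar center is isochronous.
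\end{proof}

\begin{remark}
Outside the plane, H1) cannot replace the Hamiltonian assumption in
Theorems~\ref{th1} and~\ref{th2}. On $\mathbb C^2$ take $\dot z=\mathrm iz$ and
$\dot{\tilde z}=\mathrm i(1+|z|^2)\tilde z$. This system satisfies A1) and H1), and its
resonant cubic term gives $d=2$. On any network with a mixing time, the $z_i$ synchronize
exponentially to a harmonic oscillation. In the frame rotating at the limiting frequency,
the $\tilde z_i$ are bounded and obey linear consensus with an exponentially decaying
input. So they synchronize too, from all initial states.
\end{remark}

\subsection{Solution of the synchronized regulator problem}

\begin{theorem}\label{th3}
Assume H1), A2) and \eqref{reg}, and also A3) if \eqref{of} is used. Let $1\le k\le d$ be
an integer. There are $r_1,c>0$, depending only on $k$, the exosystem, the agents and
their controllers, with the following property. If the network has mixing time $\theta$
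and
\[
|x_i(0)|,\ |z_i(0)|\le r_1,\qquad |w_i(0)|\le\min\{r_1,\ c\,\theta^{-1/k}\}
\]
for all $i$, then under \eqref{sf} or \eqref{of} the closed-loop solution is bounded.
Moreover, $w_i-w_0$ and $y_i+q(w_0)$ tend to zero exponentially for a common solution
$w_0$ of \eqref{exo}. If $s$ is linearizable, the restriction involving $\theta$ can be
omitted.
\end{theorem}

\begin{proof}
Under \eqref{sf}, put $\chi_i=x_i$ and $\Pi_i=\pi_i$. Under \eqref{of}, put
$\chi_i=(x_i,z_i)$ and $\Pi_i=(\pi_i,\pi_i)$. In both cases
$\dot\chi_i=F_i(\chi_i,w_i)$, where $F_i$ is $C^1$, $F_i(0,0)=0$, and
$\partial_\chi F_i(0,0)$ is Hurwitz. Choose an inner product for $\chi_i$ such that
$\langle y,\partial_\chi F_i\,y\rangle\le-\epsilon|y|^2$ and $\|\partial_wF_i\|\le C$ on a
product of balls about the origin. Any two solutions $\chi,\chi'$ with inputs $w,w'$
inside these balls satisfy
\begin{equation}\label{inc}
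D^+|\chi-\chi'|\le-\epsilon|\chi-\chi'|+C|w-w'| .
\end{equation}
For small $r_1$ and $c$, Lemma~\ref{le1} applies, and $|w_i|,|w_0|\le Kr_1$. Comparison
with the zero solution in \eqref{inc} keeps $\chi_i$ in its ball. By \eqref{reg},
$\Pi_i(w_0(t))$ is a solution with input $w_0$. Comparison with this solution, together
with \eqref{conv}, gives $\chi_i-\Pi_i(w_0)\to0$ exponentially. The second equation in
\eqref{reg} gives the output convergence. If $s$ is linearizable, use $\Lambda\equiv0$.
\end{proof}

\section{Extension to the leader-following case}\label{sec4}

A leader is a node that receives no information, so Lemma~\ref{le1} and
Theorem~\ref{th3} cover leader-following networks. One may hope to escape the negative
results by using a richer controller. Consider one follower whose plant and controller
together have the form
\begin{equation}\label{gen}
\dot\zeta=F(\zeta)+\kappa\,G(\zeta,w_0),\qquad y=h(\zeta).
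\end{equation}
Here $\zeta$ has any finite dimension, $F$ is $C^1$ with $F(0)=0$, and $G$ and $h$ are
continuous near the origin with $h(0)=0$. These maps do not depend on the link weight
$\kappa$.

\begin{theorem}\label{th4}
Suppose that $s$ satisfies H2) with $d<\infty$, or that it satisfies (P) and is not
isochronous. Let $(Dq(0),S)$ be observable, and let $DF(0)$ be nonsingular. Then, for
every neighborhood $U$ of $(\zeta,w_0)=(0,0)$ and all sufficiently small $\kappa>0$,
system \eqref{exo}, \eqref{gen} has a periodic solution in $U$ along which
$y+q(w_0)\not\to0$.
\end{theorem}

\begin{proof}
Consider the periods of the nonconstant periodic solutions of \eqref{exo} in a given
neighborhood of the origin. They contain an interval. This follows from Lemma~\ref{le2}
in the first case, and from continuity of the period function in the second. Since
$A=DF(0)$ is nonsingular, $I-e^{AT}$ is singular only for a discrete set of $T$. We can
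thus choose an arbitrarily small nonconstant $T$-periodic solution $w_0$ with
$I-e^{AT}$ invertible.

By observability, for small $w\ne0$,
\[
\int_0^1|q(\Phi_t(w))|^2dt=\int_0^1|Dq(0)e^{St}w|^2dt+O(|w|^3)>0 .
\]
So $q_*=\max_t|q(w_0(t))|$ is positive. Apply Lemma~\ref{le3} with
$g=F(\zeta)-A\zeta+\kappa G(\zeta,w_0(t))$, choosing first $b$ and then $\kappa$ small. It
gives a $T$-periodic solution with $(\zeta,w_0)\in U$ and $|h(\zeta)|\le q_*/2$. The
tracking error is then at least $q_*/2$ once in every period.
\end{proof}

Under A2) and A3), the controllers \eqref{sf} and \eqref{of} lead to \eqref{gen} with a
block triangular $DF(0)$. Its diagonal blocks are $S$ and a Hurwitz matrix, so it is
nonsingular. Consequently, under (P) or (H), A2), A3), \eqref{reg} and observability,
these controllers solve the leader-following problem on a network-independent
neighborhood if and only if the exosystem is linearizable.

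\begin{remark}
The nonsingularity of $DF(0)$ cannot be dropped. Suppose that a planar exosystem reads
$\dot z=-\mathrm i\omega(|z|^2)z$ in some chart, as the pendulum does. Let the leader
transmit $\hat z_0=z_0$ and $\hat\omega_0=\omega(|z_0|^2)$, and let the followers run
\[
\dot{\hat\omega}_i=\sum_ja_{ij}(\hat\omega_j-\hat\omega_i),\qquad
\dot{\hat z}_i=-\mathrm i\hat\omega_i\hat z_i+\sum_ja_{ij}(\hat z_j-\hat z_i).
\]
This is the adaptive distributed observer of \cite{Cai}. The quantity $\max_i|\hat z_i|$
does not increase, and $\hat\omega_i\to\hat\omega_0$ exponentially. Hence
$\hat z_i-z_0\to0$ on every network with a mixing time. Theorem~\ref{th4} shows that,
within the class \eqref{gen}, a zero mode such as $\hat\omega_i$ is unavoidable for a
non-isochronous center.
\end{remark}

\section{Example}\label{sec5}

Consider the two exosystems
\[
\ddot x=-\tfrac14(1+x)+\tfrac14(1+x)^{-3}\qquad\text{and}\qquad\ddot x=-\sin x ,
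\]
with $w=(x,\dot x)$. Both satisfy A1) and H3). They have the same linear part, and all
their small orbits have zero Lyapunov exponents. The first is Pinney's equation
\cite{Pinney}, whose solutions are all $2\pi$-periodic. By Theorem~\ref{th2}, one
neighborhood serves all networks. The second is the pendulum, which has $d=2$, so
$\varrho(\theta)$ is of order $\theta^{-1/2}$. For the pair, the constant can be found
exactly.

\begin{theorem}\label{th5}
Let $\rho_\kappa$ be the radius of the pair of pendulums with the diffusive law and
$a\equiv\kappa$. Then $\rho_\kappa/\sqrt\kappa\to\sqrt{32}$ as $\kappa\to0$.
\end{theorem}

\begin{proof}
With one degree of freedom, the Birkhoff normalization converges \cite{AKN}. There is
thus a chart $z=x+\mathrm i\dot x+O(|w|^2)$ in which
\[
\dot z=-\mathrm i\omega(|z|^2)z,\qquad \omega(|z|^2)=1-|z|^2/16+O(|z|^4).
\]
Write $z_0=\sqrt\kappa\,b\,e^{\mathrm i\alpha(t)}$ and
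$z_1=\sqrt\kappa\,u\,e^{\mathrm i\alpha(t)}$, where $b\ge0$ is constant and
$\dot\alpha=-\omega(\kappa b^2)$. In the time $\kappa t$,
\begin{equation}\label{slow}
u'=\tfrac{\mathrm i}{16}(|u|^2-b^2)u+b-u+e(t,u).
\end{equation}
For bounded $b$ and $u$, the error satisfies $|e|\le C\sqrt\kappa\,|u-b|$, uniformly in
time.

First put $e=0$. All solutions are bounded, since $|u|'\le b-|u|$. The divergence is
$-2$, so there are no periodic orbits. Equilibria correspond, through $X=|u|^2$, to the
nonnegative roots of
\[
\Delta(X)=X\Big(1+\frac{(X-b^2)^2}{256}\Big)-b^2=(X-b^2)\Big(1-\frac{X(b^2-X)}{256}\Big).
\]
The determinant of the Jacobian at an equilibrium is $\Delta'(X)$.

If $b^2<32$, the only equilibrium is $u=b$, and it is a hyperbolic sink. By the
Poincar\'e--Bendixson theorem it attracts all solutions. Fix $b_0<\sqrt{32}$. By
compactness, all solutions with $b,|u(0)|\le b_0$ enter, within a common time, a small
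neighborhood of $b$ on which a quadratic Lyapunov function decays exponentially. Both
properties persist when $e$ is restored and $\kappa$ is small. So all these solutions
of \eqref{slow} converge to $b$.

If $b^2>32$, then $\Delta$ has three simple positive roots. The smallest is less than
$b^2$ and has $\Delta'>0$, so it gives a hyperbolic sink with $|u|<b$. For small
$\kappa$, a small ellipse about this sink is forward invariant for \eqref{slow}, and
solutions in it do not synchronize. Since $|w|=|z|(1+O(|z|))$, the two cases give the
stated limit.
\end{proof}

\section{Conclusion}\label{sec6}

For a Hamiltonian exosystem near a nondegenerate minimum, with finite linearization
order $d$, the worst-case synchronization radius of the coupled exosystems is of exact
order $\theta^{-1/d}$. For smooth nondegenerate planar centers, and for analytic
Hamiltonian exosystems with Bruno frequencies, the radius is bounded below over all
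networks exactly when the exosystem is linearizable. One Hamiltonian case remains
undecided: $n\ge2$ and $d=\infty$ without linearizability, which requires a nonanalytic
Hamiltonian or a failure of Bruno's condition. There, Theorem~\ref{th1} shows that the
radius decays more slowly than any power of $\theta$, but we do not know whether it
tends to zero.

\end{document}
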